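# List Sizes of Linearized Reed–Solomon Codes with Square Blocks Below the Johnson Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linearized Reed–Solomon (LRS) codes over $\mathbb F_{q^m}$ of fixed rate $R$ and length $n$, with $\ell\in o(n)$ blocks of size $m$. Puchinger and Rosenkilde showed that their list size is exponential above the relative Johnson radius $1-\sqrt R$. We show that it is superpolynomial at every fixed relative radius above $(1-R)/2$, for all such codes. This radius is optimal. The list size is $q^{\Omega(n)}$ if $q\ge(\ln m)^5$ or if $\ell$ is bounded. If $\ell\geq n^{\kappa}$ for a constant $\kappa>0$, it is at least a constant power of the size of the code. For even $m$ and $\ell\to\infty$, we determine this power up to a factor that tends to $1+R$ as the radius approaches $(1-R)/2$.

## I. Introduction

In the sum-rank metric, a word of length $n$ over $\mathbb F_{q^m}$ consists of $\ell$ blocks of size $\eta$, and its weight is the total $\mathbb F_q$-rank of the blocks. Linearized Reed–Solomon (LRS) codes, due to Martínez-Peñas [1], have the largest possible distance $d=n-k+1$ for their dimension $k$. They exist whenever $\ell<q$ and $\eta\le m$, and they include Reed–Solomon codes ($\eta=1$) and Gabidulin codes ($\ell=1$). We call the blocks *square* if $\eta=m$. This is the choice with the smallest extension degree.

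We study how many codewords of an LRS code of rate $R$ can lie in one ball. For Reed–Solomon codes, this number is polynomial below the relative Johnson radius $1-\sqrt R$.

For Gabidulin codes with $n=m$, Wachter-Zeh [2] proved that it is exponential above that radius. Raviv and Wachter-Zeh [3] found families, of rates at least $1/5$, with exponential lists one error beyond unique decoding. More families were found in [4], [5], again under arithmetic conditions on the parameters. In contrast, random Gabidulin codes are list decodable up to a relative radius close to $1-R$ when $m/n$ is large enough [6], [7].

Puchinger and Rosenkilde [8] treated general $\ell$. They bounded the list size of every LRS code at radius $\rho n<d$ from below by
$$q^{\,mn\left(R-(1-\rho)(1-\rho\eta/m)\right)-O(\ell)}.\tag{1}$$
For square blocks and $\ell\in o(n)$, this is exponential once $\rho>1-\sqrt R$. They also gave special families with exponential lists at half the distance. These have constant $\ell$ and rates at least $1-\Theta(1/\sqrt\ell)$. Later work showed that the bound (1) becomes large exactly beyond the list decoding capacity of the metric [9], and constructed list decodable subcodes of certain LRS codes [10]. For square blocks and growing $\ell$, we know of no earlier superpolynomial lower bound below the Johnson radius.

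### A. Contributions

For square blocks and $\ell\in o(n)$, that is, $m\to\infty$, we lower the radius at which large lists appear from $1-\sqrt R$ to $(1-R)/2$. No smaller radius is possible, since a ball of radius below $d/2$ holds at most one codeword. Table I lists the bounds. They hold for every choice of the automorphism and of the evaluation points.

**Table I.** The list size $\mathcal L$ at radius $(\frac{1-R}2+\varepsilon)n$, for $\eta=m$ and fixed $0<\varepsilon<\frac12\min\{R,1-R\}$.

| Assumptions | $\log_q\mathcal L$ |
|---|---|
| $m\to\infty$ | $\Omega(n/(\ln n)^5)$ |
| $m\to\infty$, and $q\ge(\ln m)^5$ or $\ell$ bounded | $\Omega(n)$ |
| $m\to\infty$, $\ell\ge16/\varepsilon$, $q\ge m^{\kappa}$ for a constant $\kappa>0$ | $\Theta(mn)$ |
| $m$ even, $\ell\to\infty$ | $\Theta(mn)$ |
| $m$ even, $\ell\to\infty$, $m\to\infty$ | between $\varepsilon(1-\varepsilon/R)mn$ and $\varepsilon(1+R-2\varepsilon)mn$, up to $o(mn)$ |

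The code has $q^{mk}$ words, so in the last three rows one ball contains a constant power of their number. Below the Johnson radius, there are codes of the same rate whose lists have constant size [9]. The large lists therefore come from the structure of LRS codes.

Section III proves the main bound, Theorem 8, which gives the first three rows. We build lists from spaces of skew polynomials that map a fixed subspace of each block into a slightly larger one. We obtain these spaces from an abelian variety with a rational point of order $m$. No subfield is needed, so $m$ may be prime. The theorem also covers $\eta\ge m/2$, and it improves the radius given by (1) whenever $\eta/m>(1+R)/2$.

Section IV treats even $m$ by a different construction, which uses square roots of a central polynomial. It also proves the upper bound in the last row.

In one regime with $\eta=m\to\infty$ we fall short of an exponential bound. If $m$ is odd, $\ell$ is unbounded and $q<(\ln m)^5$, we only guarantee the first row.

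## II. Preliminaries

Unless stated otherwise, dimensions, ranks and subspaces are taken over $\mathbb F_q$.

### A. Sum-Rank Metric

Let $n=\ell\eta$. The rank of a block in $\mathbb F_{q^m}^\eta$ is the dimension of the span of its entries. The weight of a word in $\mathbb F_{q^m}^n$ is the sum of the ranks of its $\ell$ blocks, and the distance of two words is the weight of their difference. For a code $\mathcal C$ and a real $\tau\geq0$, the *list size* $\mathcal L(\mathcal C,\tau)$ is the largest number of codewords within distance $\tau$ of a single word.

### B. Skew Polynomials and LRS Codes

Let $\sigma$ generate $\mathrm{Gal}(\mathbb F_{q^m}/\mathbb F_q)$. Let $\mathcal R=\mathbb F_{q^m}[x;\sigma]$ be the skew polynomial ring, in which $x\alpha=\sigma(\alpha)x$. Degrees add under multiplication, and division with remainder works on either side. The element $z:=x^m$ is central.

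Fix $a_1,\dots,a_\ell\in\mathbb F_{q^m}^*$ whose norms $z_1,\dots,z_\ell\in\mathbb F_q^*$ are distinct. In particular, $\ell<q$. For $f=\sum_jf_jx^j$, put
$$f_{[i]}:=\sum_jf_j\,(a_i\sigma)^j\in\mathrm{End}_{\mathbb F_q}(\mathbb F_{q^m}).$$

**Lemma 1** ([1], [11]). *The map $f\mapsto f_{[i]}$ is a surjective homomorphism of $\mathbb F_q$-algebras with kernel $(z-z_i)\mathcal R$. Every $f\neq0$ satisfies*
$$\sum_{i=1}^\ell\dim\ker f_{[i]}\le\deg f.\tag{2}$$

**Definition 1.** Let $\beta_1,\dots,\beta_\eta\in\mathbb F_{q^m}$ be linearly independent, and let $1\le k\le n$. The *LRS code* $\mathcal C$ consists of the words $\big(f_{[i]}(\beta_\nu)\big)_{i\le\ell,\,\nu\le\eta}$ with $f\in\mathcal R$ and $\deg f<k$. Its rate is $k/n$.

By (2), distinct polynomials of degree less than $k$ give codewords at distance at least $d=n-k+1$.

### C. Subspaces and Factors of Central Polynomials

Let $\gamma_q=\prod_{i\ge1}(1-q^{-i})^{-1}<4$. The number of $t$-dimensional subspaces of $\mathbb F_q^m$ satisfies
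$$q^{t(m-t)}\le\binom mt_q\le\gamma_q\,q^{t(m-t)}.\tag{3}$$
We use the standard correspondence between subspaces and factors of central polynomials.

**Lemma 2.** *Let $0\le u\le\ell$ and $G=\prod_{j\le u}(z-z_j)$. For any subspaces $K_1,\dots,K_u\subseteq\mathbb F_{q^m}$, there is a unique monic $h\in\mathcal R$ of degree $\sum_j\dim K_j$ with $\ker h_{[j]}=K_j$ for $j\le u$. There is also a monic $\hat h\in\mathcal R$ with $\hat hh=h\hat h=G$, and*
$$\ker\hat h_{[j]}=\operatorname{im}h_{[j]},\qquad\operatorname{im}\hat h_{[j]}=K_j\qquad(j\le u).$$

*Proof.* Let $D=\sum_j\dim K_j$. Vanishing on the $K_j$ imposes $D$ linear conditions over $\mathbb F_{q^m}$, so there is a monic solution $h$ of degree at most $D$. By (2), there is no nonzero solution of degree less than $D$, and the kernels of $h$ are exactly the $K_j$. This proves existence and uniqueness.

The remainder of $G$ on right division by $h$ vanishes on the $K_j$, so it is zero. Thus $G=\hat hh$. Since $G$ is central, $h\hat hh=Gh$, which gives $h\hat h=G$.

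For $j\le u$ we have $\operatorname{im}h_{[j]}\subseteq\ker\hat h_{[j]}$. The dimensions on the left sum to $um-D=\deg\hat h$, so (2) forces equality. Hence $\hat h_{[j]}$ has rank $\dim K_j$. Its image lies in $K_j$ because $h_{[j]}\hat h_{[j]}=0$. ∎

For $i>u$, the map $h_{[i]}$ is invertible and $\hat h_{[i]}=G(z_i)\,h_{[i]}^{-1}$.

## III. LRS Codes with Large Lists Above Half the Distance

### A. Lists from Compression Spaces

We borrow a term from the theory of matrix spaces.

**Definition 2.** A subspace $H\subseteq\mathcal R$ is an *$(r,r')$-compression space* if for each $i\le\ell$ there are subspaces $U_i,U_i'\subseteq\mathbb F_{q^m}$ with
$$\dim U_i\ge r,\qquad\dim U_i'\le r',\qquad b_{[i]}(U_i)\subseteq U_i'\ \text{ for all }b\in H.$$

The bounds in [2], [3], [8] apply the pigeonhole principle to the top coefficients of low-weight words, following [12], [13]. We apply it to the factors of $G$, sorted by their cosets modulo $H$. The codewords then come from the cofactors.

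**Lemma 3.** *Let $0\le u\le\ell$, $0\le t\le m$ and $r,r'\ge0$ be integers with $r+r'<m$ and*
$$k>u(m-t)+\frac\eta m(\ell-u)(m-r-r').\tag{4}$$
*Let $H$ be an $(r,r')$-compression space of polynomials of degree at most $ut$. Then*
$$\mathcal L\big(\mathcal C,\;ut+(\ell-u)r'\big)\ge\tfrac12\,|H|\,q^{-ut^2}.$$

*Proof.* After shrinking $U_i$ and enlarging $U_i'$, we may assume that their dimensions are $r$ and $r'$. Let $G$ be as in Lemma 2. That lemma and (3) give at least $q^{ut(m-t)}$ monic factors $h$ of degree $ut$, with $t$-dimensional kernels in the first $u$ blocks.

Let $S$ be the set of all $f=\alpha h$, with $h$ such a factor and $\alpha\in\mathbb F_{q^m}^*$, that satisfy
$$U_i'\cap f_{[i]}(U_i)=0\quad\text{for all }i>u.$$
Fix $h$ and $i$. The condition fails only if $\alpha$ is a quotient of nonzero elements of $U_i'$ and $h_{[i]}(U_i)$. There are at most $(q^r-1)(q^{r'}-1)/(q-1)$ such quotients. Since $\ell\le q-1$ and $r+r'<m$, each $h$ excludes at most $q^{m-1}-1$ values of $\alpha$. Therefore
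$$|S|\ge\tfrac12\,q^{m+ut(m-t)}.$$
The polynomials of degree at most $ut$ form $q^{m(ut+1)}/|H|$ cosets of $H$. So there is a $\theta\in S$ such that $S':=S\cap(\theta+H)$ has at least $\frac12|H|q^{-ut^2}$ elements.

For $i>u$, the space $U_i'+\theta_{[i]}(U_i)$ has dimension $r+r'$. We look for a nonzero $c\in\mathcal R$ such that $c_{[i]}(\beta_\nu)$ lies in this space for all $i>u$ and all $\nu$. These are $\eta(\ell-u)(m-r-r')$ linear conditions over $\mathbb F_q$. Hence there is a solution with $\deg c\le\frac\eta m(\ell-u)(m-r-r')$. Write
$$c_{[i]}(\beta_\nu)=v'_{i\nu}+\theta_{[i]}(v_{i\nu}),\qquad v_{i\nu}\in U_i,\quad v'_{i\nu}\in U_i'.$$
Define a word $\mathbf y$ by $y_{i\nu}=0$ for $i\le u$ and $y_{i\nu}=G(z_i)v_{i\nu}$ for $i>u$.

Let $f=\alpha h=\theta+b\in S'$ and put $\hat f=\hat h\alpha^{-1}$, so that $\hat ff=G$. By (4), the polynomial $\hat fc$ has degree less than $k$. Distinct $f$ give distinct $\hat fc$, since $\mathcal R$ has no zero divisors. In a block $i\le u$, the codeword of $\hat fc$ has rank at most $t$ by Lemma 2. In a block $i>u$, we have $c_{[i]}(\beta_\nu)=f_{[i]}(v_{i\nu})+v'_{i\nu}-b_{[i]}(v_{i\nu})$, and so
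$$(\hat fc)_{[i]}(\beta_\nu)-y_{i\nu}=\hat f_{[i]}\big(v'_{i\nu}-b_{[i]}(v_{i\nu})\big)\in\hat f_{[i]}(U_i').$$
This block of the difference has rank at most $r'$. Thus $|S'|$ codewords lie within distance $ut+(\ell-u)r'$ of $\mathbf y$. ∎

Constant polynomials already remove the restriction on the rate in [8, Sec. IV].

**Corollary 4.** *Let $\eta=m$ and $d=2\ell r$ with $0<2r<m$. If $s$ divides both $m$ and $r$, then $\mathcal L(\mathcal C,d/2)\ge q^s/2$.*

*Proof.* Apply Lemma 3 with $u=0$, $r'=r$ and $H=\mathbb F_{q^s}$. Take for $U_i=U_i'$ an $\mathbb F_{q^s}$-subspace with $q^r$ elements. ∎

For lists of size $q^{\Omega(mn)}$, we need $H$ to contribute $\Omega(m)$ dimensions in every degree. Then $\dim H$ is of order $mut$, which outweighs the loss $ut^2$ when $t$ is a small multiple of $m$.

### B. Compression Spaces from Abelian Varieties

Throughout this subsection, let $m\ge2$ and
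$$g:=\lceil2\log_qm\rceil.$$
We represent $\mathbb F_{q^m}$ as the residue field of a point of an algebraic group, in such a way that $\sigma$ acts by a translation. This idea is due to Couveignes and Lercier [14], who used it for discrete logarithms.

Put $Q=q^g\ge m^2$, and let $p$ be the characteristic. Rück [15] proved that for every integer $a$ with $|a|\le2\sqrt Q$ and $p\nmid a$, there is an elliptic curve over $\mathbb F_Q$ whose group of rational points is cyclic of order $Q+1-a$. The congruence $a\equiv Q+1\pmod m$ has two solutions in $[-m,m)$. If $p$ divided both, it would divide $m$ and hence $Q+1$, which is impossible. So some elliptic curve $E/\mathbb F_Q$ has a rational point of order $m$.

Let $A$ be the Weil restriction of $E$ to $\mathbb F_q$. It is an abelian variety of dimension $g$, and $A(\mathbb F_q)=E(\mathbb F_Q)$ contains a point $T_0$ of order $m$. Over $\overline{\mathbb F}_q$, it is the product of the $g$ conjugates of $E$. The pullbacks of their origins sum to an ample divisor $\Theta_0$, which is defined over $\mathbb F_q$.

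We write $\equiv$ for algebraic equivalence and $\phi$ for the $q$-Frobenius of $\overline{\mathbb F}_q$. We use the following standard facts [16], [17].

* For $j\ge1$, the bundle $\mathcal O(j\Theta_0)$ has $j^g$ independent sections and no higher cohomology.
* Every divisor $\Delta\equiv2\Theta_0$ is linearly equivalent to a translate of $2\Theta_0$, and its linear system has no base points.
* On an abelian variety, translation preserves algebraic equivalence classes, and torsion divisor classes lie in $\mathrm{Pic}^0$.
* (Lang) On an abelian variety over $\mathbb F_q$, the map $\phi-1$ is surjective on geometric points.

Choose $P\in A(\overline{\mathbb F}_q)$ with $\phi(P)=P+T_0$. Then $\phi^j(P)=P+jT_0$, so the field of definition of $P$ is $\mathbb F_{q^m}$. Moreover, $\sigma(P)=P+T$ for a generator $T$ of $\langle T_0\rangle$. Let $\psi$ be the translation by $T$.

Call a divisor *admissible* if it is defined over $\mathbb F_q$ and its support avoids $P$. Its support then avoids all conjugates $P+jT$, so $\psi^*$ preserves admissibility. Every divisor over $\mathbb F_q$ is linearly equivalent to an admissible one. For admissible $\Delta$, let
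$$L(\Delta)=\{f\in\mathbb F_q(A)^*:\operatorname{div}f+\Delta\ge0\}\cup\{0\},\qquad W(\Delta)=\{f(P):f\in L(\Delta)\}\subseteq\mathbb F_{q^m}.$$
Then $W(\Delta)W(\Delta')\subseteq W(\Delta+\Delta')$. Since $\sigma(f(P))=f(P+T)$, we also have $\sigma W(\Delta)=W(\psi^*\Delta)$.

In block $i$, the variable $x$ acts as $a_i\sigma$. The next lemma absorbs the factor $a_i$ into a divisor. It is a form of the surjectivity of the Tate pairing. Related descent arguments are used in [18] to split cyclic algebras by curves of genus one.

**Lemma 5.** *For each $i\le\ell$ there are an admissible $\Gamma\equiv0$ and an $\alpha\in\mathbb F_{q^m}^*$ such that the spaces $W_i(\Delta):=\alpha W(\Delta+\Gamma)$ satisfy*
$$x_{[i]}W_i(\Delta)=W_i(\psi^*\Delta)\quad\text{for all admissible }\Delta.$$

*Proof.* Choose $\xi\in\overline{\mathbb F}_q$ with $\xi^m=z_i$. Then $\zeta=\xi^{q-1}$ satisfies $\zeta^m=1$. The isogeny $\pi:A\to A'=A/\langle T\rangle$ is an étale cyclic cover with group $\langle\psi\rangle$. By Hilbert's Theorem 90, there is a $y\in\overline{\mathbb F}_q(A)^*$ with $\psi^*y=\zeta y$.

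The divisor of $y$ is $\psi$-invariant, so it equals $\pi^*B$ for a divisor $B$ on $A'$. The function $y^m$ descends to $A'$, so $mB$ is principal and $B\equiv0$. By Lang's theorem on $\mathrm{Pic}^0(A')$, the divisor $B$ is linearly equivalent to $\phi B'-B'$ for some $B'\equiv0$. After dividing $y$ by a function from $A'$, we may assume that
$$\operatorname{div}y=\phi\pi^*B'-\pi^*B'.$$
So the class of $\pi^*B'$ is Galois invariant. Since $A$ has a rational point, this class contains a divisor over $\mathbb F_q$. Write $\pi^*B'=\Gamma+\operatorname{div}v$ with $\Gamma$ admissible and $v\in\overline{\mathbb F}_q(A)^*$. Then $\Gamma\equiv0$, and $\phi v/v$ is a constant multiple of $y$.

Put $f=\xi v/\psi^*v$. We have $\phi f/f=\zeta y/\psi^*y=1$, so $f\in\mathbb F_q(A)$. The $\psi$-invariance of $\pi^*B'$ and a telescoping product give
$$\operatorname{div}f=\psi^*\Gamma-\Gamma,\qquad\prod_{j=0}^{m-1}(\psi^j)^*f=\xi^m=z_i.$$
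Thus $f(P)$ is a nonzero element of $\mathbb F_{q^m}$ with the same norm as $a_i$. By Hilbert's Theorem 90, $f(P)=a_i\sigma(\alpha)/\alpha$ for some $\alpha\in\mathbb F_{q^m}^*$. Finally,
$$a_i\sigma\big(\alpha W(\Delta+\Gamma)\big)=\alpha f(P)\,W(\psi^*\Delta+\psi^*\Gamma)=\alpha W(\psi^*\Delta+\Gamma),$$
because $fL(\Delta')=L(\Delta'-\operatorname{div}f)$ for every $\Delta'$. ∎

It remains to control the dimensions. Fix an admissible $\Theta$ linearly equivalent to $2\Theta_0$, and put $\mu(j)=\dim W(j\Theta)$. Then $\mu(j)\le(2j)^g$ for $j\ge1$. By ampleness, $\mu(j)=m$ for large $j$.

An admissible $\Delta\equiv\Theta$ has no base points, so $W(\Delta)\ne0$. Multiplication by a nonzero element of such a space is injective. It follows that
$$\mu(j-1)\le\dim W(\Delta)\le\mu(j+1)\quad\text{for all admissible }\Delta\equiv j\Theta.\tag{5}$$
The next lemma rests on a weak form of Macaulay's bound on the growth of Hilbert functions.

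**Lemma 6.** *If $g<j\le j'$, then $\mu(j)\ge\big(\frac{j-g}{j'}\big)^g\mu(j')$.*

*Proof.* We extend scalars to $\overline{\mathbb F}_q$. Choose sections $y_0,\dots,y_g$ of $\mathcal O(\Theta)$ without a common zero. They define a finite map $A\to\mathbb P^g$. The direct image of $\mathcal O_A$ is $(g+1)$-regular, since $H^i(A,\mathcal O((g+1-i)\Theta))=0$ for $1\le i\le g$. By the Castelnuovo–Mumford lemma [19, Lecture 14], the module $\bigoplus_{j>g}H^0(A,\mathcal O(j\Theta))$ over $\Lambda=\overline{\mathbb F}_q[y_0,\dots,y_g]$ is generated in its lowest degree. The same then holds for its quotient $M$ by the sections that vanish at all conjugates of $P$. We grade $M$ so that $\dim M_i=\mu(g+1+i)$.

We claim that
$$(i+1)\dim M_{i+1}\le(i+g+1)\dim M_i\qquad(i\geq0).$$
Adding the generators one at a time filters $M$ by cyclic modules generated in degree $0$. So it suffices to treat $M=\Lambda/I$. Passing to an initial ideal, we may assume that $I$ is a monomial ideal. Let $B_i$ be the set of exponent vectors of the monomials of degree $i$ outside $I$. These monomials are closed under division, so
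$$(i+1)|B_{i+1}|=\sum_{\nu\in B_{i+1}}\sum_{l=0}^g\nu_l\le\sum_{\nu\in B_i}\sum_{l=0}^g(\nu_l+1)=(i+g+1)|B_i|.$$
This proves the claim. It says that $\mu(j)/\binom{j-1}g$ is non-increasing for $j>g$, and the lemma follows. ∎

**Proposition 7.** *Let $0<\delta<1$, and let $r,r'$ be integers with $0\le r\le(1-\delta)r'$ and $(28g^2/\delta)^g\le r'<m$. There are subspaces $H_0,H_1,\ldots\subseteq\mathbb F_{q^m}$ with*
$$\dim H_j\ge\Big(\frac{\delta}{2g}\Big)^gr'$$
*such that $\bigoplus_jH_jx^j$ is an $(r,r')$-compression space.*

*If $g=1$, such spaces exist for all $0<r<r'<m$, with $\dim H_j=r'-r$.*

*Proof.* For admissible $\Delta$ and $\Delta'$, put
$$U_i=W_i(\Delta),\qquad U_i'=W_i(\Delta'),\qquad H_j=W\big(\Delta'-(\psi^j)^*\Delta\big).$$
Lemma 5 gives $H_j\,x_{[i]}^j(U_i)=H_j\,W_i((\psi^j)^*\Delta)\subseteq U_i'$. So we only have to choose the two divisors.

Let $J$ be the least positive integer with $\mu(J)>r'$. Then $(2J)^g>r'$, so $J>14g^2/\delta$. Put $J_0=\lfloor\delta J/g\rfloor-g-3$. We have
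$$J_0-1-g\ge\frac{\delta J}g-2g-5\ge\frac{\delta J}{2g},\qquad J-J_0-3-g\ge\Big(1-\frac\delta g\Big)J>0.$$
Take $\Delta=(J-J_0-2)\Theta$ and $\Delta'=(J-2)\Theta$. By (5) and Lemma 6,
$$\begin{aligned}\dim U_i'&\le\mu(J-1)\le r',\\ \dim U_i&\ge\mu(J-J_0-3)\ge(1-\delta/g)^g\,r'\ge(1-\delta)r'\ge r,\\ \dim H_j&\ge\mu(J_0-1)\ge\big(\tfrac{\delta}{2g}\big)^g\,r'.\end{aligned}$$

If $g=1$, then $A$ is an elliptic curve and $P$ defines a place of degree $m$. The Riemann–Roch theorem gives $\dim W(\Delta)=\deg\Delta$ whenever $0<\deg\Delta<m$. So we take $\Delta$ and $\Delta'$ of degrees $r$ and $r'$. ∎

### C. The List Size Bound

**Theorem 8.** *Let $\mathcal C$ be any LRS code with $m/2\le\eta\le m$ and rate $R=k/n$. Let $0<\varepsilon\le R$, $m\ge16/\varepsilon$ and*
$$\tau\ge\Big(\frac m\eta\cdot\frac{1-R}2+\varepsilon\Big)n.$$

1. *We have $\log_q\mathcal L(\mathcal C,\tau)\ge\varepsilon m/8$.*
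2. *Let $g=\lceil2\log_qm\rceil$. If $\ell\ge16/\varepsilon$ and $m\ge(112g^2/\varepsilon)^{g+1}$, then*
$$\log_q\mathcal L(\mathcal C,\tau)\ge\frac1{20}\Big(\frac\varepsilon{8g}\Big)^{2g+3}mn.$$

*Proof.* Put
$$r=\Big\lceil\frac{(1-R)m}2\Big\rceil,\qquad r'=\Big\lfloor\frac{(1-R)m}2+\frac{\varepsilon m}4\Big\rfloor.$$
From $m\ge16/\varepsilon$ and $\varepsilon\le R$ we get
$$r'-r\ge\varepsilon m/8,\qquad r'\le m/2,\qquad0<m-r-r'<(R-\varepsilon/8)m.$$
Let $0\le u\le\varepsilon\ell/16$ and $0\le t\le m$. Since $m\le2\eta$, the right side of (4) is less than $\varepsilon n/8+(R-\varepsilon/8)n=k$. Also,
$$ut+(\ell-u)r'\le\ell m\Big(\frac\varepsilon{16}+\frac{1-R}2+\frac\varepsilon4\Big)\le\tau.$$
So Lemma 3 bounds $\mathcal L(\mathcal C,\tau)$ for all such $u$ and $t$.

Part 1: Write $\mathbb F_{q^m}=\mathbb F_q(\omega)$ and $V_j=\langle1,\omega,\dots,\omega^{j-1}\rangle$. The space of constants $H=V_{r'-r+1}$ maps $V_r$ into $V_{r'}$. Lemma 3 with $u=0$ gives $\mathcal L(\mathcal C,\tau)\ge\frac12q^{r'-r+1}\ge q^{\varepsilon m/8}$.

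Part 2: Proposition 7 applies with $\delta=\varepsilon/4$, because $r'-r\ge\delta r'$ and $r'\ge\varepsilon m/8\ge(112g^2/\varepsilon)^g$. It gives spaces $H_j$ of dimension at least
$$s:=\Big\lceil\Big(\frac{\varepsilon}{8g}\Big)^gr'\Big\rceil\ge\max\Big\{14,\ \Big(\frac\varepsilon{8g}\Big)^{g+1}m\Big\}.$$
Take $u=\lfloor\varepsilon\ell/16\rfloor\ge\varepsilon\ell/32$, $t=\lfloor s/2\rfloor$ and $H=\bigoplus_{j\le ut}H_jx^j$. Lemma 3 yields
$$\log_q\mathcal L(\mathcal C,\tau)\ge s(ut+1)-ut^2-1\ge ut(s-t)\ge\frac{us^2}5\ge\frac\varepsilon{160}\Big(\frac\varepsilon{8g}\Big)^{2g+2}\ell m^2.$$
The claim follows from $\ell m\ge n$. ∎

For $R<1$, the main term of the exponent in (1) is negative at $\rho=\frac m\eta\cdot\frac{1-R}2$ exactly when $\eta/m>(1+R)/2$. This is the range in which Theorem 8 gives a smaller radius than (1).

We now state asymptotic forms for square blocks. In the remaining corollaries, $R\in(0,1)$ and $\varepsilon>0$ are fixed. The sequence $\{\mathcal C_n\}$ is an arbitrary family of LRS codes with $\eta=m$ and $k=\lceil Rn\rceil$, where $q$ may depend on $n$. We write
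$$\mathcal L_n:=\mathcal L\big(\mathcal C_n,(\tfrac{1-R}2+\varepsilon)n\big).$$

**Corollary 9.** *Let $\varepsilon\le R$ and $\ell\in o(n)$.*

1. *If $\ell\ge16/\varepsilon$ and $q\ge m^\kappa$ for a constant $\kappa>0$, then $\log_q\mathcal L_n\in\Theta(mn)$. This holds in particular if $\ell\ge n^\kappa$.*
2. *If $q\ge(\ln m)^5$, or if $\ell$ is bounded, then $\log_q\mathcal L_n\in\Omega(n)$.*
3. *In all cases, $\log_q\mathcal L_n\in\Omega(n/(\ln n)^5)$.*

*Proof.* We have $m\to\infty$, and the rate of $\mathcal C_n$ is at least $R$.

Part 1: Here $g$ is bounded, so Theorem 8(2) applies for large $n$. The upper bound is $|\mathcal C_n|\le q^{mn}$. The last sentence follows from $q>\ell$.

Part 2: Theorem 8(1) gives $\log_q\mathcal L_n\ge\varepsilon n/(8\ell)$, which settles bounded $\ell$. So let $\ell\ge16/\varepsilon$ and $q\ge\lambda^5$, where $\lambda=\ln m$. Then $g\le2\lambda/(5\ln\lambda)+1$, and hence $\lambda^{2g}\le m^{4/5}\lambda^2$. For large $m$ we have $8g/\varepsilon\le\lambda$ and
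$$(112g^2/\varepsilon)^{g+1}\le\lambda^{2g+2}\le m^{4/5}\lambda^4\le m.$$
Theorem 8(2) now gives $\log_q\mathcal L_n\ge n\,m^{1/5}/(20\lambda^5)$.

Part 3: By Part 2, we may assume $q<(\ln m)^5$. Then $\ell<(\ln n)^5$, and Theorem 8(1) suffices. ∎

Over larger fields, a single elliptic curve gives a much better constant.

**Corollary 10.** *If $\varepsilon<1/2$, $\ell\to\infty$, $m\to\infty$ and $q\ge m^2$, then $\mathcal L_n\ge|\mathcal C_n|^{\varepsilon^2-o(1)}$.*

*Proof.* Here $g=1$. Take $r'=\lfloor(\frac12+\varepsilon)m\rfloor$, $r=m-1-r'$, $u=\lceil R\ell\rceil$ and $t=\lfloor\varepsilon m\rfloor$. The right side of (4) is $(R(1-\varepsilon)+o(1))n$, which is less than $k$ for large $n$. The radius in Lemma 3 is at most $(\frac{1-R}2+\varepsilon)n$. By Proposition 7 and Lemma 3,
$$\log_q\mathcal L_n\ge ut(r'-r-t)=(R\varepsilon^2-o(1))\,mn.\qquad∎$$

## IV. For Even Block Size, the Exponent Is Nearly Determined

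In this section $\eta=m$. For even $m$, we find lists whose exponent is linear in $\varepsilon$, with no condition relating $q$ to $m$.

### A. Square Roots of Central Polynomials

Put $e=2+2\lceil\ell/\log_2q\rceil$. Since $q>\ell$, we have $e\in o(\ell)$ as $\ell\to\infty$.

**Lemma 11.** *Let $m$ be even. There are $w\in\mathcal R$ of degree at most $(e+1)m/2$ and $\lambda_1,\dots,\lambda_\ell\in\mathbb F_q^*$ such that each $w_{[i]}$ is similar to*
$$\begin{pmatrix}\lambda_iI&I\\0&-\lambda_iI\end{pmatrix},$$
*where $I$ is the identity matrix of size $m/2$.*

*Proof.* If $q$ is even, take $w=x^{m/2}$ and $\lambda_i=\sqrt{z_i}$. The map $w_{[i]}-\lambda_i$ is nonzero, is $\mathbb F_{q^{m/2}}$-linear, and has square zero. So its rank is $m/2$, and the claim follows.

Let $q$ be odd. Let $\chi$ be the quadratic character of $\mathbb F_q$, and let $\mathrm N$ be the norm of $\mathbb F_{q^e}/\mathbb F_q$. For a nonempty set $S$ of indices, Weil's bound [20, Thm. 5.41] states that
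$$\Big|\sum_{\omega\in\mathbb F_{q^e}}\prod_{i\in S}\chi(\mathrm N(z_i-\omega))\Big|\le(|S|-1)q^{e/2}.$$
Since $q^{e/2}\ge2^\ell q$ and $q>\ell$, we obtain
$$\sum_{\omega\in\mathbb F_{q^e}}\prod_{i=1}^\ell\big(1+\chi(z_i\mathrm N(z_i-\omega))\big)\ge q^e-2^\ell\ell q^{e/2}>2^\ell q.$$
The terms with $\omega\in\mathbb F_q$ contribute at most $2^\ell q$, so some $\omega\notin\mathbb F_q$ gives a nonzero term. For this $\omega$, put
$$F(z)=z\prod_{j=0}^{e-1}(z-\omega^{q^j})\in\mathbb F_q[z].$$
Then $F(z_i)=\lambda_i^2$ with $\lambda_i\in\mathbb F_q^*$. The polynomial $F$ has odd degree and a simple zero at $0$. So the quadratic extension $\mathbb F_q(z,\sqrt F)$ of $\mathbb F_q(z)$ is ramified at $0$ and $\infty$.

The ring $\mathcal D=\mathcal R\otimes_{\mathbb F_q[z]}\mathbb F_q(z)$ is the cyclic division algebra $(\mathbb F_{q^m}(z)/\mathbb F_q(z),\sigma,z)$ of degree $m$. It splits at every place other than $0$ and $\infty$, because the extension is unramified and $z$ is a unit there. We use the following consequence of the Albert–Brauer–Hasse–Noether theorem [21, §32]. A separable quadratic extension of a global field embeds in a central division algebra of even degree if it is nonsplit at every place where the algebra is nonsplit. Thus some $w_0\in\mathcal D$ satisfies $w_0^2=F$.

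Left ideals of $\mathcal R$ are principal, so $\mathcal R+\mathcal Rw_0=\mathcal Rv$ for some $v\in\mathcal D^*$. This module is stable under right multiplication by $w_0$. Hence $w:=vw_0v^{-1}$ lies in $\mathcal R$. It satisfies $w^2=F$, so $\deg w=(e+1)m/2$.

The ring $\mathcal R$ is free of rank $m^2$ over $\mathbb F_q[z]$. Since $X^2-F$ is irreducible, left multiplication by $w$ has characteristic polynomial $(X^2-F)^{m^2/2}$. By Lemma 1, its reduction modulo $z-z_i$ is the $m$-th power of the characteristic polynomial of $w_{[i]}$. So $w_{[i]}$ has the eigenvalues $\pm\lambda_i$, each with multiplicity $m/2$. It is diagonalizable because $w_{[i]}^2=\lambda_i^2$. The displayed matrix has the same two properties. ∎

### B. Lower and Upper Bounds

**Theorem 12.** *Let $\mathcal C$ be any LRS code with $\eta=m$ even. Let $u\ge0$ be an integer with $um+(e+1)m/2<k$, and let $t_1,\dots,t_u$ be integers in $[0,m/2]$. Then*
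$$\mathcal L\Big(\mathcal C,\ \frac{(\ell-u)m}2+\sum_jt_j\Big)\ge\gamma_q^{-2u}\,q^{\sum_jt_j(m-t_j)}.$$

*Proof.* Take $w$ from Lemma 11. We first count the subspaces $K$ of dimension $t=t_j$ with $K\cap w_{[j]}(K)=0$. In the basis given by Lemma 11, consider the column span $K$ of $\binom XY$, where $X,Y\in\mathbb F_q^{m/2\times t}$. The map $w_{[j]}+\lambda_j$ sends this matrix to $\binom{2\lambda_jX+Y}0$. If $Y$ and $2\lambda_jX+Y$ both have rank $t$, then $K+w_{[j]}(K)$ has dimension $2t$. In every characteristic, at least $\gamma_q^{-2}q^{mt}$ pairs $(X,Y)$ have this property. Each $K$ has at most $q^{t^2}$ ordered bases, so there are at least $\gamma_q^{-2}q^{t(m-t)}$ suitable subspaces.

For each tuple $(K_1,\dots,K_u)$ of suitable subspaces, take $h$ and $\hat h$ from Lemma 2 and put
$$c=hw\hat h,\qquad\deg c=um+\deg w<k.$$
For $j\le u$, the image of $\hat h_{[j]}$ is $K_j$, and $h_{[j]}w_{[j]}$ is injective on $K_j$. So $c_{[j]}$ has rank $t_j$ and the same kernel as $\hat h_{[j]}$. By Lemma 2, these kernels determine $\hat h$, hence $h$, hence the tuple. The codewords are therefore distinct.

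For $i>u$, we have
$$c_{[i]}-G(z_i)\lambda_i=G(z_i)\,h_{[i]}(w_{[i]}-\lambda_i)h_{[i]}^{-1},$$
which has rank $m/2$. So all these codewords lie within the stated distance of the word with entries $0$ for $i\le u$ and $G(z_i)\lambda_i\beta_\nu$ for $i>u$. ∎

The upper bound adapts the subspace packing argument of [2] to several blocks.

**Proposition 13.** *Let $\eta=m$, and let $\mathcal C$ be any code of minimum distance $d$. If $d/2\le\tau<d$ and $\tau\le n/2$, then*
$$\mathcal L(\mathcal C,\tau)\le\big((m+1)\gamma_q\big)^\ell\,q^{(2\tau-d+1)(n-\tau)/\ell}.$$

*Proof.* Fix a center. Sort the codewords in the ball by the block ranks $(t_1,\dots,t_\ell)$ of their errors, that is, of their differences from the center. There are at most $(m+1)^\ell$ classes. Consider one class, and put $t=\sum_it_i\le\tau$ and $s=2t-d+1$. If $s\le0$, the class has at most one member.

Otherwise $1\le s\le t$. Choose integers $0\le s_i\le t_i$ with sum $s$, filling the blocks with the largest $t_i$ first. Then
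$$\sum_is_it_i\ge\frac st\sum_it_i^2\ge\frac{st}\ell.$$
Suppose that, in each block $i$, the spans of two errors of the class share a subspace of dimension $s_i$. Then the errors have distance at most $2t-s<d$, so they are equal. By (3), the size of the class is at most
$$\prod_i\binom m{s_i}_q\Big/\binom{t_i}{s_i}_q\le\gamma_q^\ell\,q^{\sum_is_i(m-t_i)}\le\gamma_q^\ell\,q^{(2t-d+1)(n-t)/\ell}.$$
The last exponent is increasing in $t$ for $t\le n/2$. ∎

**Corollary 14.** *Let $\varepsilon<\frac12\min\{R,1-R\}$, and let the family $\{\mathcal C_n\}$ have even $m$ and $\ell\to\infty$. Then*
$$\frac\varepsilon2-o(1)\le\frac{\log_q\mathcal L_n}{mn}\le\varepsilon(1+R-2\varepsilon)+o(1).$$
*If also $m\to\infty$, the lower bound improves to $\varepsilon(1-\varepsilon/R)-o(1)$.*

*Proof.* Let $\tau=(\frac{1-R}2+\varepsilon)n$. Since $q>\ell\to\infty$, the factors $\gamma_q^{2\ell}$ and $(m+1)^\ell$ are $q^{o(mn)}$. The upper bound follows from Proposition 13 and $2\tau-d+1=2\varepsilon n+O(1)$.

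For the lower bound, take the largest $u$ allowed in Theorem 12. As $e\in o(\ell)$, we have $u=(R-o(1))\ell$. The integer $\lfloor\tau-(\ell-u)m/2\rfloor$ equals $(\varepsilon-o(1))n$, so it lies in $[0,um/2]$ for large $n$. Split it as evenly as possible into $t_1,\dots,t_u$. Then $m-t_j\ge m/2$, which gives the first bound. If $m\to\infty$, then $m-t_j=(1-\varepsilon/R+o(1))m$, which gives the second. ∎

For $m\to\infty$, the ratio of the upper to the lower bound tends to $1+R$ as $\varepsilon\to0$.
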